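\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Gen}{\mathcal{G}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\pb}{\mathcal{PB}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\runin}[1]{\par\medskip\noindent\textbf{#1}\ }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A short proof of existence and uniqueness of viscosity solutions
for finite-horizon impulse control of jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
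\maketitle

\begin{abstract}
We give a short proof of Seydel's theorem on combined stochastic and impulse
control of jump-diffusions over a finite horizon: the value function is
continuous, and it is the only viscosity solution of the quasi-variational
inequality in its growth class. As in the original, we assume locally Lipschitz
coefficients, polynomial growth and boundary regularity of the value function,
and a classical strict supersolution of faster growth. The diffusion may
degenerate and the jumps may have infinite activity. Comparison is proved by
testing the subsolution against a smoothed supersolution, without the
Jensen--Ishii lemma or Alexandrov's theorem.

The result holds for the class of all adapted controls in the weak formulation,
and for every subclass obeying the Bellman inequalities used in the original
proof. Some condition on the class is necessary: we show that the statement
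fails if only c\`adl\`ag Markov feedbacks are admitted.
\end{abstract}

\section{Introduction}

A controller steers a jump-diffusion
\[
dX_s=\mu(s,X_{s-},\beta_{s-})\,ds+\sigma(s,X_{s-},\beta_{s-})\,dW_s
+\int\ell(s,X_{s-},\beta_{s-},z)\,\overline N(dz,ds)
\]
by choosing the process $\beta$. At stopping times she may also move the state
from $x$ to $\Gamma(s,x,\zeta)$, which adds $K(s,x,\zeta)$ to her payoff. She
earns a running profit $f$ until $X$ leaves an open set $S$ or the time reaches
$T$, and then receives $g$. Let $v$ be her optimal expected payoff.

\runin{Quasi-variational inequality.}
Dynamic programming leads to the Hamilton--Jacobi--Bellman quasi-variational
inequality (HJBQVI) $\min(-\Ham u,u-\M u)=0$. Here $\Ham$ is the supremum over
$\beta$ of the space-time generator plus $f$, and $\M u$ is the value of the
best immediate impulse. Seydel \cite[Theorem 2.2]{Se} identifies $v$ as the
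unique viscosity solution and obtains its continuity, under Lipschitz, growth
and boundary hypotheses and given a strict supersolution. We reprove this
theorem.

\runin{Contribution. Literature.}
The uniqueness proof in \cite{Se} passes through three definitions of viscosity
solution and a maximum principle for impulse control. The latter rests on the
nonlocal Jensen--Ishii lemma of Barles and Imbert \cite{BI} (see also
\cite{JK}), and hence on Jensen's lemma and Alexandrov's theorem \cite{CIL}.
Della Corte, Fuchs, Kraaij and Nendel \cite{DFKN} recast the nonlocal argument
in terms of test functions and couplings, but retain Jensen's perturbation.
Belak, Christensen and Seifried \cite{BCS} treat impulse control by the
stochastic Perron method, with comparison as a hypothesis. Chen and Guo
\cite{CG} prove dynamic programming for non-Markov impulse controls on the whole
space, and uniqueness for uniformly elliptic diffusions with jumps of finite
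variation.

Our proof exploits the fact that a supersolution satisfies one \emph{linear}
inequality for each $\beta$. On a small ball, its inf-convolution almost
satisfies this inequality with \emph{constant} coefficients
(Lemma~\ref{freeze}). An inequality with constant coefficients survives
mollification (Lemma~\ref{mollify}). The resulting smooth function is then a
test function for the subsolution. Both lemmas are elementary and are proved in
full. One definition of viscosity solution suffices, and no semijets occur. For
existence, we work at a strict extremum, which removes the uniform stochastic
continuity estimates of \cite{Se}. Several hypotheses of \cite{Se} become
unnecessary; they are listed in Section~\ref{model}.

We have not found this comparison argument elsewhere, but its ingredients have a
history. Inf-convolution is used as in \cite{JLS}. Smoothing of semisolutions
appears in work of \'Swi\k{e}ch \cite{Sw} and Krylov \cite{Kr}.
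Lemma~\ref{mollify} is a case of the principle that viscosity inequalities for
linear operators hold in distributions; see H.~Ishii \cite{HI}, and
\cite{HL,FR} for convex and nonlocal versions. Putting the solution itself into
the singular integral is discussed by Arisawa \cite{Ar}. The perturbation by a
strict supersolution is due to K.~Ishii \cite{KI}; we take it, the treatment of
$\M$ and the quadratic estimate for the jumps from \cite{Se}. The strict
extremum device is standard \cite{To}, and Section~\ref{prob} follows the
measurable selection scheme described in \cite{ET}.

\runin{Contents.}
Section~\ref{model} states the theorem, and Section~\ref{prob} supplies the
Bellman inequalities. Existence is proved in Section~\ref{exist}.
Section~\ref{unique} contains the comparison argument and does not depend on
Section~\ref{prob}. The counterexample for Markov feedbacks is in the Appendix.

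\runin{Notation.}
Points of $\R^{1+d}$ are written $y=(t,x)$, $y'=(t',x')$, $y_0=(t_0,x_0)$, and a
vector $\xi\in\R^d$ is identified with $(0,\xi)$. We put $D=[0,T]\times\R^d$,
$S_T=[0,T)\times S$ and $\partial^+S_T=D\setminus S_T$. The upper and lower
semicontinuous (usc, lsc) envelopes of $u$ on $D$ are $u^*$ and $u_*$. Matrices
carry the Frobenius norm. $C_b^\infty$ consists of the smooth functions on
$\R^{1+d}$ that are bounded together with each derivative. The symbols $\nabla$
and $D^2$ without subscript refer to all $1+d$ variables.

\section{Model and main result}\label{model}

Let $B$ be a non-empty compact metric space and $\nu$ a L\'evy measure. We use
the weak formulation. A \emph{control} $\alpha$ from $y=(t,x)\in D$ consists of:
\begin{itemize}
\item a filtered probability space satisfying the usual conditions, with a
Brownian motion $W$ and an independent Poisson measure $N$ of intensity
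$\nu(dz)ds$, whose increments are independent of the past;
\item c\`adl\`ag adapted processes $\beta$ in $B$ and $X$ in $\R^d$;
\item stopping times $t\le\tau_1\le\tau_2\le\dots$, almost surely only finitely
many of them finite, and $\F_{\tau_j}$-measurable impulses
$\zeta_j\in Z(\tau_j,\check X_j)\subset\R^d$.
\end{itemize}
Here $\check X_j$ is the state at $\tau_j$ after any jump of $N$ and after the
first $j-1$ impulses. Put $Y_s=(s,X_s)$,
$\tau=\inf\{s\ge t:Y_s\notin S_T\}$ and $\overline N=N-1_{|z|<1}\nu(dz)ds$. For
$t\le s\le\tau$ we require
\begin{equation}\label{sde}
X_s=x+\int_t^s\mu\,dr+\int_t^s\sigma\,dW+\int_t^s\!\!\int\ell\,d\overline N
+\sum_{\tau_j\le s}\bigl(\Gamma(\tau_j,\check X_j,\zeta_j)-\check X_j\bigr).
\end{equation}
The coefficients are evaluated at $(Y_{r-},\beta_{r-})$, and it is understood
that $|\mu|+|\sigma|^2+\int_{|z|<1}|\ell|^2d\nu$ is almost surely integrable
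over $[t,\tau]$. There are no impulses after $\tau$. The payoff is
\[
J(\alpha)=\E\Bigl[\int_t^\tau f(Y_s,\beta_s)\,ds+g(Y_\tau)
+\sum_{\tau_j\le\tau}K(\tau_j,\check X_j,\zeta_j)\Bigr].
\]
As in \cite{Se}, we also require of a control that $J^-(\alpha)<\infty$, where
$J^-$ is formed in the same way from the negative parts $f^-,g^-,K^-$.

Let $A(y)$ be a set of controls from $y$, called admissible. We assume
throughout, again as in \cite{Se}, that for each element of $B$ it contains a
\emph{constant} control: $\beta$ equals that element and there are no impulses.
The value function is $v(y)=\sup_{\alpha\in A(y)}J(\alpha)$.

\runin{Parabolic HJBQVI.}
For $y_0\in S_T$ and $\beta\in B$, the generator with coefficients frozen at
$(y_0,\beta)$ is
\begin{multline*}
\Gen^\beta_{y_0}\varphi(y)=\varphi_t(y)
+\tfrac12\operatorname{tr}\bigl(\sigma\sigma^T(y_0,\beta)D_x^2\varphi(y)\bigr)
+\langle\mu(y_0,\beta),\nabla_x\varphi(y)\rangle\\
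+\int\Bigl(\varphi(y+\ell(y_0,\beta,z))-\varphi(y)
-\langle\nabla_x\varphi(y),\ell(y_0,\beta,z)\rangle1_{|z|<1}\Bigr)\nu(dz).
\end{multline*}
Set $\Ham^\beta\varphi(y)=\Gen^\beta_y\varphi(y)+f(y,\beta)$ and
\[
\Ham\varphi(y)=\sup_{\beta\in B}\Ham^\beta\varphi(y),\qquad
\M u(y)=\sup_{\zeta\in Z(y)}\{u(t,\Gamma(y,\zeta))+K(y,\zeta)\}.
\]
The HJBQVI is
\begin{equation}\label{qvi}
\begin{aligned}
\min(-\Ham u,\;u-\M u)&=0&&\text{in }S_T,\\
\min(u-g,\;u-\M u)&=0&&\text{in }\partial^+S_T.
\end{aligned}
\end{equation}

\runin{Assumptions and main result.}
Fix $p\ge0$ and a continuous function $R\ge0$ of polynomial growth. The space
$\pb$ consists of the measurable $u$ with $|u(t,x)|\le C_u(1+R(x))$. Its
subspace $\pb_p$ is defined by the further bound $|u(t,x)|\le C_u(1+|x|^p)$.

\begin{ass}\label{assV}\leavevmode
\begin{itemize}
\item[(V1)] $\Gamma$ and $K$ are continuous.
\item[(V2)] The sets $Z(y)$ are non-empty and compact, and depend continuously
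on $y\in D$ in the Hausdorff metric.
\item[(V3)] $\mu,\sigma,\ell,f$ are continuous in
$(t,x,\beta)\in[0,T)\times\R^d\times B$, and $\ell$ is Borel in $z$.
\item[(V4)] For each compact $Q\subset S_T$ there is $m\in L^1(\nu)$, bounded on
$\{|z|<1\}$, such that for $y\in Q$ and $\beta\in B$,
\[
|\ell(y,\beta,z)|^2\le m(z)\ \text{ if }|z|<1,\qquad
R(x+\ell(y,\beta,z))\le m(z)\ \text{ if }|z|\ge1.
\]
\end{itemize}
\end{ass}

\begin{ass}\label{assE}\leavevmode
\begin{itemize}
\item[(E1)] $v\in\pb_p$.
\item[(E2)] $g$ is continuous.
\item[(E3)] If $S_T\ni y_n\to y\in\partial^+S_T$, then
$\liminf v(y_n)\ge g(y)$. If moreover $v(y_n)>\M v(y_n)$ for all $n$, then
$\limsup v(y_n)\le g(y)$.
\end{itemize}
\end{ass}

\begin{ass}\label{assB}\leavevmode
\begin{itemize}
\item[(B)] Locally in $S_T$ and uniformly in $\beta$, the functions $\mu$,
$\sigma$ are Lipschitz in $x$, and
$\int|\ell(t,x,\beta,z)-\ell(t,x',\beta,z)|^2\nu(dz)\le C|x-x'|^2$.
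\item[(W)] There are $\kappa>0$ and a nonnegative $w\in\pb\cap C^2(D)$, with
$w(t,x)/|x|^p\to\infty$ uniformly in $t$ as $|x|\to\infty$, such that both
left-hand sides of \eqref{qvi} are at least $\kappa$ for $u=w$.
\end{itemize}
\end{ass}

Viscosity solutions are defined in Section~\ref{exist}.

\begin{theorem}[Existence and uniqueness]\label{main}
Suppose that Assumptions \ref{assV}--\ref{assB} hold. Let $A$ be the class of
all controls, or any subclass satisfying the Bellman inequalities (D1)--(D3) of
Section~\ref{prob}. Then $v$ is continuous on $D$, and it is the unique
viscosity solution of \eqref{qvi} in $\pb_p$.
\end{theorem}

\runin{Discussion of the assumptions.}
Assumptions \ref{assV}--\ref{assB} follow from the hypotheses of
\cite[Theorem 2.2]{Se}. In particular, each of the three growth conditions on
$\ell$ offered there gives (V4), with $m$ a multiple of a power of $|z|$ on each
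of the two regions. The uniqueness class $\pb_p$ is that of
\cite[Theorem 5.14]{Se}. We do not need the conditions (E4), (U1), (U2) of
\cite{Se}, the first-moment bound in its (B1), or Lipschitz continuity of $f$.

The admissible class needs a comment. Seydel restricts attention to Markov
controls and uses (D1)--(D3) for them, in his Section 3 and in the proof of his
Theorem 4.2. However, (D2) presupposes that one control can be continued by
another. If only c\`adl\`ag processes of the form $\beta_s=b(s,X_{s-})$ are
admitted, the conclusion of the theorem is false (Example~\ref{markov}). We
therefore state the inequalities explicitly, so that Theorem~\ref{main} covers
every class to which the original argument applies. We verify them for the class
of all controls; for a smaller class they remain a hypothesis.

\section{Probabilistic properties}\label{prob}

A \emph{test function} is an element of $\pb\cap C^{1,2}([0,T)\times\R^d)$. For
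such $\varphi$, the map $(y,\beta)\mapsto\Ham^\beta\varphi(y)$ is continuous on
$S_T\times B$, by (V3), (V4), Taylor's formula and dominated convergence.

Let $O=\{y\in D:|y-y_0|<r\}$ have its closure in $S_T$. For a control from
$y\in O$, put $\theta=\tau_1\wedge\inf\{s\ge t:Y_s\notin O\}$, and let
$\check Y_\theta$ be the space-time position at $\theta$ before any impulse. By
(V4), functions in $\pb$ are integrable at $\check Y_\theta$, and the local
martingales in It\^o's formula, stopped at $\theta$, are martingales. Hence
\begin{equation}\label{dynkin}
\E\Bigl[\int_t^\theta f\,ds+\varphi(\check Y_\theta)\Bigr]
=\varphi(y)+\E\int_t^\theta\Ham^{\beta_s}\varphi(Y_s)\,ds.
\end{equation}

\runin{Bellman inequalities.}
We need the following three facts, the last two for all $O$ and $y\in O$ as
above.
\begin{itemize}
\item[(D1)] $v\ge\M v$ on $D$, and $v=\max(g,\M v)$ on $\partial^+S_T$.
\item[(D2)] $v(y)\ge\E\bigl[\int_t^\theta f\,ds+v_*(Y_\theta)\bigr]$ for the
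constant controls in $A(y)$.
\item[(D3)] $J(\alpha)\le\E\bigl[\int_t^\theta f\,ds
+v^*(Y_\theta)1_{\theta<\tau_1}+(\M v)^*(\check Y_\theta)1_{\theta=\tau_1}\bigr]$
for $\alpha\in A(y)$.
\end{itemize}

\begin{proposition}\label{bellman}
Under Assumption \ref{assV}, (E1) and (E2), the class of all controls satisfies
(D1)--(D3).
\end{proposition}

We use the Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke}: a Borel subset
of a product of two Polish spaces, all of whose sections over the first factor
are non-empty, contains the graph of a universally measurable map.

\runin{Proof: Step 1 (measurability).}
Let $L$ be the L\'evy process formed by $W$ and the jumps of $N$, with $L_t=0$
and characteristic exponent $\Psi$. Identify a control with the law $P$ of
\[
\omega=\bigl(y,L,\beta,X,\tau,(\tau_j,\check X_j,\zeta_j)_{j\ge1}\bigr).
\]
This is a point of a Polish space if we extend the paths constantly to $[0,T]$,
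use Skorokhod topologies and give unused impulses default values. A law $P$ is a
control from $y$ exactly when
\begin{itemize}
\item[(a)] each $\exp(i\langle\xi,L_s\rangle+(s-t)\Psi(\xi))$, $s\ge t$, is a
martingale for the filtration generated by the history of $\omega$;
\item[(b)] almost surely, $\omega$ starts at $y$ and meets the pathwise
requirements of Section~\ref{model};
\item[(c)] equation \eqref{sde} holds;
\item[(d)] $J^-(P)<\infty$.
\end{itemize}
These conditions define a Borel set of pairs $(y,P)$. Indeed, (d) is Borel, and
(a) amounts to countably many identities between expectations.

In (b), only the requirement that $X$ stay in $S$ before $\tau$ is not visibly
Borel. But $N$ has no atom at a predictable time, so between impulses $X$ does
not jump at the first time its left limit reaches $S^c$. We may therefore
require instead that $X$ keep a positive distance from $S^c$ on $[\tau_j,s]$,
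for all $j\ge0$ and rational $s<\tau_{j+1}\wedge\tau$, where $\tau_0=t$. This is
Borel.

For (c), extend $\sigma$ by zero outside $[t,\tau]$ and replace it, on each cell
of the time grid of mesh $1/n$, by its average over the preceding cell. Omit
$|z|<1/n$ from the jump integral. The integrals become Borel functions of
$\omega$. Under every $P$ satisfying (a) and (b), they converge uniformly in
probability to the stochastic integrals. Let $e_n(\omega)$ be the resulting
uniform error in \eqref{sde}. Then (c) is the Borel condition that $e_n\to0$ in
probability, and convergence along a subsequence already implies (c).

\runin{Step 2 (splitting and joining).}
Take a control and any stopping time $\theta$ with
$t\le\theta\le\tau\wedge\tau_1$. Let $\omega'$ be the remainder of $\omega$ from
$\theta$ on, starting after the first impulse if $\theta=\tau_1$. Let $y'$ be
its starting point.

The conditional law of $\omega'$ given $\F_\theta$, or given $y'$, is almost
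surely a control from $y'$. The countably many identities in (a) follow from
optional stopping, and (b), (d) pass to conditional laws. Equation \eqref{sde}
after $\theta$ says that $e_n(\omega')\to0$ in probability. A subsequence
converges almost surely, hence under almost every conditional law, which gives
(c).

Conversely, let $\Pi_{y'}$ be a Borel family of laws which are controls from
$y'$ for almost every $y'$. Replace $\omega'$ by a sample from $\Pi_{y'}$. The
new law satisfies (b). It satisfies (a), because the exponentials are
martingales up to $\theta$ and, conditionally, after $\theta$. It satisfies (c),
because nothing has changed before $\theta$, and $e_n\to0$ in probability under
the laws $\Pi_{y'}$ and hence under their mixture.

\runin{Step 3 (the inequalities).}
By splitting, the conditional payoff of $\omega'$ is at most $v(y')$. On
$\{\theta=\tau_1\}$ we have
$K(\check Y_\theta,\zeta_1)+v(y')\le\M v(\check Y_\theta)$. This proves (D3). On
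$\partial^+S_T$ the payoff is $g$ unless there is an impulse at once, so the
choice $\theta=t$ gives $g\le v\le\max(g,\M v)$. An impulse followed by a
control is a control, so $v\ge\M v$. This proves (D1).

For (D2), select controls $\Pi_{y'}$ with $J(\Pi_{y'})\ge v_*(y')-\eps$ by
Step~1 and the selection theorem. After a change on a null set for the law of
$Y_\theta$, the selection is Borel. Continue the constant control at $\theta$ by
$\Pi_{y'}$ if $J^-(\Pi_{y'})\le n$, and otherwise by the conditional law of its
own remainder given $y'$. The result satisfies (d), so it is a control and its
payoff is at most $v(y)$. Let $n\to\infty$, using dominated convergence, and
then $\eps\to0$.\eop

\section{Existence}\label{exist}

We use \cite[Definition 4.1]{Se}. As in the proofs there, the inequalities
without derivatives are imposed pointwise. Extrema are global on
$[0,T)\times\R^d$.

\begin{definition}[Viscosity solution]
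A function $u\in\pb$ is a subsolution of \eqref{qvi} if the following holds at
each $y\in D$ with $u^*(y)>\M u^*(y)$. If $y\in\partial^+S_T$, then
$u^*(y)\le g(y)$. If $y\in S_T$, then $\Ham\varphi(y)\ge0$ for every test
function $\varphi$ such that $u^*-\varphi$ has a maximum at $y$.

It is a supersolution if $u_*\ge\M u_*$ on $D$, $u_*\ge g$ on $\partial^+S_T$,
and $\Ham\varphi(y)\le0$ for every test function $\varphi$ such that
$u_*-\varphi$ has a minimum at $y\in S_T$. It is a viscosity solution if it is
both.
\end{definition}

\begin{theorem}[Existence]\label{thmE}
Under Assumptions \ref{assV}, \ref{assE} and (D1)--(D3), $v$ is a viscosity
solution of \eqref{qvi}.
\end{theorem}

Note first that, by (V1) and (V2), $\M$ preserves both kinds of semicontinuity
of locally bounded functions. Let $y_n\to y$. For usc functions, use that
maximisers $\zeta_n\in Z(y_n)$ accumulate in $Z(y)$. For lsc functions, use that
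each point of $Z(y)$ is a limit of points of $Z(y_n)$. Since $\M$ is monotone,
it follows that $(\M v)^*\le\M v^*$ and $\M v_*\le(\M v)_*$.

\runin{Proof of Theorem \ref{thmE}: Conditions without derivatives.}
By (D1), $v_*\ge(\M v)_*\ge\M v_*$. By (D1), (E2) and (E3), $v_*\ge g$ on
$\partial^+S_T$. Suppose that $v^*>\M v^*$ at $y\in\partial^+S_T$, and take
$y_n\to y$ with $v(y_n)\to v^*(y)$. Then $v(y_n)>\M v(y_n)$ for large $n$. Along
a subsequence, either $y_n\in S_T$ and (E3) applies, or $y_n\in\partial^+S_T$
and $v(y_n)=g(y_n)$. In both cases $v^*(y)\le g(y)$.

Now fix $y_0\in S_T$ and put $\chi(y)=|y-y_0|^2/(1+|y-y_0|^2)$.

\runin{Supersolution.}
Let $\varphi\le v_*$ be a test function with equality at $y_0$, and suppose that
$\Ham^\beta\varphi(y_0)>0$ for some $\beta$. Subtract a small positive multiple
of $\chi$ from $\varphi$. There are then a ball $O$ about $y_0$ and $\gamma>0$
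such that $\Ham^\beta\varphi\ge0$ in $O$ and $v_*\ge\varphi+\gamma$ outside $O$.
By (D2) and \eqref{dynkin}, $v\ge\varphi+\gamma$ in $O$. This contradicts
$v_*(y_0)=\varphi(y_0)$.

\runin{Subsolution.}
Let $\varphi\ge v^*$ be a test function with equality at $y_0$, and suppose that
$v^*(y_0)>\M v^*(y_0)$ and $\Ham\varphi(y_0)<0$. Add a small positive multiple
of $\chi$ to $\varphi$. There are then $O$ and $\gamma>0$ such that
\[
\Ham\varphi\le0\ \text{ and }\ (\M v)^*\le\varphi-\gamma\ \text{ in }O,\qquad
(\M v)^*\le v^*\le\varphi-\gamma\ \text{ outside }O.
\]
Since $Y_\theta\notin O$ on $\{\theta<\tau_1\}$, (D3) and \eqref{dynkin} give
$v\le\varphi-\gamma$ in $O$. This contradicts $v^*(y_0)=\varphi(y_0)$.\eop

\section{Uniqueness}\label{unique}

\subsection{Preliminaries}

Assumption \ref{assV} is in force, and we fix $y_0\in S_T$ and $\beta\in B$. A
mollifier is a smooth probability density on $\R^{1+d}$ with compact support.

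\begin{lemma}[Mollification]\label{mollify}
Write $\Gen=\Gen^\beta_{y_0}$. Let $u$ and $F$ be continuous on $\R^{1+d}$ and
constant outside a compact set, with $F\ge0$ there. Suppose that
$\Gen\varphi(y)\le F(y)$ whenever $\varphi\in C_b^\infty$ and $u-\varphi$ has a
global minimum at $y$. Then $\Gen(u*\rho)\le F*\rho$ for every mollifier $\rho$.
\end{lemma}

\runin{Proof:}
The operator $\Gen$ generates the L\'evy process
$\xi_s=(s,\mu s+\sigma W_s+\int_0^s\!\int\ell\,d\overline N)$, with coefficients
frozen at $(y_0,\beta)$. For $\lambda>0$ put
$P_\lambda\psi(y)=\int_0^\infty\lambda e^{-\lambda s}\,\E\psi(y+\xi_s)\,ds$.
This is a convolution with a probability measure. It preserves $C_b^\infty$, and
on that space Dynkin's formula gives
\[
\Gen P_\lambda\psi=P_\lambda\Gen\psi=\lambda(P_\lambda\psi-\psi).
\]
Let $\psi\in C_b^\infty$ satisfy $\psi\le u-F/\lambda$. We claim that
$P_\lambda\psi\le u$. The lower limit of $u-P_\lambda\psi$ at infinity is
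nonnegative, so otherwise this function has a negative minimum at some $y$.
There
\[
\Gen P_\lambda\psi=\lambda(P_\lambda\psi-\psi)>\lambda(u-\psi)\ge F,
\]
contrary to the hypothesis. Letting $\psi\to u-F/\lambda$ uniformly, we get
$\lambda(P_\lambda u-u)\le P_\lambda F$. Convolution with $\rho$ turns this into
$P_\lambda\Gen(u*\rho)\le P_\lambda(F*\rho)$. Now let $\lambda\to\infty$.\eop

The cost of freezing the coefficients is measured by
\[
\Delta(y_0,y')=\sup_{\beta\in B}\Bigl\{|\mu_0-\mu'|^2+|\sigma_0-\sigma'|^2
+\int_{|z|<1}|\ell_0-\ell'|^2d\nu
+\int_{|z|\ge1}\bigl(|\ell_0-\ell'|^2\wedge1\bigr)d\nu\Bigr\},
\]
where the subscript $0$ and the prime denote evaluation at $(y_0,\beta)$ and
$(y',\beta)$. By (V3) and (V4), $\Delta$ is continuous on $S_T\times S_T$.

Let $V$ be bounded and lsc on $\R^{1+d}$, and put $c_V=\sup V-\inf V$. For
$\eta,\eps>0$ with $\eps c_V\le2$, define
\begin{equation}\label{infconv}
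q(t,x)=\frac{t^2}{\eta}+\frac{|x|^2}{\eps},\qquad
\widehat V(y)=\min_{y'\in\R^{1+d}}\{V(y')+q(y-y')\}.
\end{equation}
Then $\widehat V\le V$, and each minimiser $y'$ satisfies $q(y-y')\le c_V$. In
particular, $\widehat V$ is Lipschitz.

\begin{lemma}[Freezing]\label{freeze}
Let $\varphi\in C_b^\infty$, let $\widehat V-\varphi$ have a global minimum at
$y$, and let $y'$ be a minimiser in \eqref{infconv}.
\begin{itemize}
\item[(i)] $\Gen^\beta_{y_0}\varphi(y)$ has an upper bound independent of
$\varphi$ and $y$.
\item[(ii)] Suppose that $y'\in S_T$, and that $\Gen^\beta_{y'}\psi(y')\le c$
for all $\psi\in C_b^\infty$ with $\psi\le V$ and $\psi(y')=V(y')$. Then, with
$C_0=2+2\nu(|z|\ge1)$,
\[
\Gen^\beta_{y_0}\varphi(y)\le c+C_0\bigl(q(y-y')+\Delta(y_0,y')/\eps\bigr).
\]
\end{itemize}
\end{lemma}

\runin{Proof:}
Put $\pi=\nabla q(y-y')$. For $h,k\in\R^{1+d}$ we have
\[
\varphi(y+h)-\varphi(y)\le\widehat V(y+h)-\widehat V(y),\qquad
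\widehat V(y+h)\le V(y'+k)+\min\{q(y-y'+h-k),c_V\}.
\]
Since $\widehat V(y)=V(y')+q(y-y')$ and $q$ is quadratic, it follows that
\begin{align}
\varphi(y+h)-\varphi(y)-\langle\pi,h\rangle
&\le V(y'+k)-V(y')-\langle\pi,k\rangle+q(h-k),\label{small}\\
\varphi(y+h)-\varphi(y)
&\le V(y'+k)-V(y')+2q(y-y')+\min\{2q(h-k),c_V\}.\label{large}
\end{align}

(i) Take $k=0$. Then \eqref{small} gives $\nabla\varphi(y)=\pi$ and
$D^2\varphi(y)\le D^2q$, and it bounds the jump integrand by $|\ell_0|^2/\eps$
for $|z|<1$. As $q(y-y')\le c_V$, the vector $\pi$ is bounded, and \eqref{large}
bounds the integrand by $3c_V$ for $|z|\ge1$.

(ii) Because $D^2\varphi(y)\le D^2q$, the quadratic function
$h\mapsto\frac12\langle D^2\varphi(y)h,h\rangle-2q(h-k)$ is strictly concave.
Its maximiser is a linear function $\Lambda k$ of $k$. By \eqref{small} with
$h=\Lambda k$, the smooth function
\[
\psi(y'+k)=V(y')+\varphi(y+\Lambda k)-\varphi(y)
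-\langle\pi,\Lambda k-k\rangle-q(\Lambda k-k)
\]
lies below $V$ and equals $V$ at $y'$. It satisfies $\nabla\psi(y')=\pi$ and, by
the choice of $\Lambda$,
\begin{equation}\label{hess}
\tfrac12\langle D^2\varphi(y)h,h\rangle
\le\tfrac12\langle D^2\psi(y')k,k\rangle+2q(h-k)\qquad\text{for all }h,k.
\end{equation}
Interpolating between $\psi$ and the constant $\inf V$ by a cutoff function, we
keep these properties and achieve $\psi\in C_b^\infty$.

The function $V-\psi$ is nonnegative, lsc and zero at $y'$. It is therefore the
increasing limit of nonnegative functions
$\chi_n\in C_c^\infty(\R^{1+d}\setminus\{y'\})$. Apply the hypothesis to
$\psi+\chi_n$. Monotone convergence gives
\[
\langle\pi,(1,\mu')\rangle
+\tfrac12\operatorname{tr}\bigl(\sigma'\sigma'^TD_x^2\psi(y')\bigr)
+\int\bigl(V(y'+\ell')-V(y')-\langle\pi,\ell'\rangle1_{|z|<1}\bigr)d\nu\le c.
\]
We bound the excess of each term of $\Gen^\beta_{y_0}\varphi(y)$ over the
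corresponding term on the left.
\begin{itemize}
\item First order: it is
$2\langle x-x',\mu_0-\mu'\rangle/\eps\le q(y-y')+|\mu_0-\mu'|^2/\eps$.
\item Second order: it is at most $2|\sigma_0-\sigma'|^2/\eps$, by \eqref{hess}
for corresponding columns of $\sigma_0$ and $\sigma'$.
\item Integrand for $|z|<1$: it is at most $|\ell_0-\ell'|^2/\eps$, by
\eqref{small} with $h=\ell_0$, $k=\ell'$.
\item Integrand for $|z|\ge1$: it is at most
$2q(y-y')+2(|\ell_0-\ell'|^2\wedge1)/\eps$, by \eqref{large} and
$c_V\le2/\eps$.
\end{itemize}
Integrating and adding these bounds proves (ii).\eop

\subsection{A comparison result}

\begin{theorem}[Comparison]\label{thmC}
Under Assumptions \ref{assV} and \ref{assB}, let $u\in\pb_p$ be a subsolution
and $\bar u\in\pb_p$ a supersolution of \eqref{qvi}. Then $u^*\le\bar u_*$ on
$D$.
\end{theorem}

\runin{Proof: Step 1 (perturbation).}
It suffices to show that $U\le V_0$ for each $\delta\in(0,1)$, where
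\[
U=(1+\delta)u^*-\delta w,\qquad V_0=(1-\delta)\bar u_*+\delta w.
\]
The expressions $\Ham\varphi$, $\M\varphi-\varphi$ and $g-\varphi$ are convex in
$\varphi$. At $\varphi=w$ they are at most $-\kappa$ on $S_T$, $D$ and
$\partial^+S_T$ respectively. Test functions transform by the same affine maps
as the solutions. Hence
\begin{equation}\label{strict}
\Ham V_0\le-\delta\kappa\ \text{ in }S_T,\qquad
\M V_0\le V_0-\delta\kappa\ \text{ in }D,\qquad
g\le V_0\ \text{ in }\partial^+S_T,
\end{equation}
the first in the sense of test functions from below. Also, $U$ is a subsolution:
$u^*$ is a convex combination of $U$ and $w$, so a violation of the definition
for $U$ would give one for $u^*$.

By (W), $U\to-\infty$ and $V_0\to+\infty$ as $|x|\to\infty$. Fix
$\bar c>\sup U$, and put $V=\min(V_0,\bar c)$ on $D$ and $V=\bar c$ outside $D$.
Then $V$ is bounded, lsc, and constant outside a compact set. It satisfies
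\eqref{strict} at all points where $V<\bar c$. If $U\le V_0$ fails, then
\[
M:=\max_D(U-V)>0.
\]
We derive a contradiction from this.

\runin{Step 2 (localisation).}
At a maximum point of $U-V$ we have $V<\bar c$, and so
\[
\M U\le\M V+M\le V+M-\delta\kappa<U.
\]
Such a point cannot lie in $\partial^+S_T$, since then $U\le g\le V$ there. The
maximum points thus form a compact subset of $S_T$. Let $Q\subset S_T$ be a
compact neighbourhood of this set in $D$.

Call $(y_0,y')\in D\times\R^{1+d}$ \emph{$\gamma$-maximal} if
$|y_0-y'|\le\gamma$ and $U(y_0)-V(y')\ge M-\gamma$. Any sequence of such pairs
with $\gamma\to0$ is bounded. By semicontinuity, it has a subsequence along
which both points tend to a maximum point $\bar y$, with $U(y_0)\to U(\bar y)$
and $V(y')\to V(\bar y)$. Recall that $\M U$ is usc and that $V=\bar c$ outside
$D$. Hence, for small $\gamma$, all $\gamma$-maximal pairs satisfy
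\begin{equation}\label{local}
y_0,y'\in Q,\qquad U(y_0)>\M U(y_0),\qquad V(y')<\bar c,
\end{equation}
and $U(y_0)-V(y')\to M$ uniformly over these pairs as $\gamma\to0$.

\runin{Step 3 (the test function).}
By (B) and compactness, $\Delta(y_0,y')\le C|x_0-x'|^2$ for $y_0,y'\in Q$ with
$t_0=t'$. Let $\eps>0$ be small. Since $\Delta$ is continuous, we can choose
$\eta\in(0,\eps]$ so that
\begin{equation}\label{delta}
\Delta(y_0,y')\le C|x_0-x'|^2+\eps^2\quad\text{for }y_0,y'\in Q
\text{ with }|t_0-t'|\le2\eta+\sqrt{\eta c_V}.
\end{equation}
Form $\widehat V$ as in \eqref{infconv}; it is constant outside a compact set.
Choose $r\in(0,\eta]$ so that $\widehat V$ varies by at most $\eps$ over
distances up to $3r$. Let $\rho$ be a mollifier supported in the ball of radius
$r$ about $0$. Put $\Phi=\widehat V*\rho$, and let $y_0$ maximise $U-\Phi$ on
$D$.

Consider any $y$ with $|y-y_0|\le2r$, and any minimiser $y'$ for
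$\widehat V(y)$. Since $\Phi\le V+\eps$,
\begin{equation}\label{near}
U(y_0)-V(y')-q(y-y')=U(y_0)-\widehat V(y)\ge U(y_0)-\Phi(y_0)-\eps\ge M-2\eps.
\end{equation}
Moreover, $|y_0-y'|\le2\eps+\sqrt{\eps c_V}$. Write $o(1)$ for quantities that
tend to zero with $\eps$, uniformly in $y$, $y'$ and $\beta$. The pair
$(y_0,y')$ is $o(1)$-maximal. By Step~2, \eqref{local} holds and
$U(y_0)-V(y')=M+o(1)$, so \eqref{near} yields $q(y-y')=o(1)$. Since
$|t_0-t'|\le2\eta+\sqrt{\eta c_V}$ and
$|x_0-x'|^2\le8\eps^2+2\eps q(y-y')$, \eqref{delta} then gives
$\Delta(y_0,y')/\eps=o(1)$.

By \eqref{strict}, Lemma~\ref{freeze}(ii) applies with
$c=-f(y',\beta)-\delta\kappa$. Also $f(y_0,\beta)-f(y',\beta)=o(1)$. We can
therefore fix $\eps$ so small that, for every $\beta\in B$,
\[
\Gen^\beta_{y_0}\varphi(y)\le c_\beta:=-f(y_0,\beta)-\delta\kappa/2
\]
whenever $\varphi\in C_b^\infty$ and $\widehat V-\varphi$ has a global minimum
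at a point $y$ with $|y-y_0|\le2r$.

Given $\beta$, choose a continuous $F\ge c_\beta$ that equals $c_\beta$ for
$|y-y_0|\le r$. For $|y-y_0|\ge2r$, let it be a positive constant exceeding the
bound in Lemma~\ref{freeze}(i). Lemma~\ref{mollify} applies to $\widehat V$ and
$F$, and gives
\[
\Gen^\beta_{y_0}\Phi(y_0)\le F*\rho(y_0)=c_\beta.
\]
As $\beta$ was arbitrary, $\Ham\Phi(y_0)\le-\delta\kappa/2$. But $U-\Phi$ has a
maximum at $y_0\in S_T$, and $U(y_0)>\M U(y_0)$. Since $U$ is a subsolution,
$\Ham\Phi(y_0)\ge0$, a contradiction.\eop

\runin{Proof of Theorem \ref{main}:}
By Proposition~\ref{bellman} and Theorem~\ref{thmE}, $v$ is a viscosity
solution. Theorem~\ref{thmC} gives $v^*\le v_*$, so $v$ is continuous. For any
solution $u\in\pb_p$ it gives $u^*\le v\le u_*$, so $u=v$.\eop

\section{Conclusion}

Comparison for \eqref{qvi} reduces to maximising one concave quadratic function
and applying the resolvent of a L\'evy process. The singular part of the jump
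measure needs no separate limit procedure, since \eqref{small} can be integrated
down to $z=0$. The method depends on the Bellman form of the equation, which
makes a supersolution satisfy every linear inequality at once. It does not cover
the Isaacs equations treated in \cite{DFKN}. We have also left aside the
elliptic variant in \cite{Se}.

\section{Appendix}

The following example explains the condition on $A$ in Theorem~\ref{main}. It is
not used in the proof.

\begin{example}\label{markov}
Let $d=1$, $S=\R$, $\mu=\ell=0$, $\nu=0$, $\sigma=1$, $B=\{-1,1\}$, $f=\beta x$,
$g=0$, $Z=\{0\}$, $\Gamma=x$ and $K=-1$. Admit only those controls for which
$\beta_s=b(s,X_s)$ with $b$ Borel and $\beta$ c\`adl\`ag. Then
$v(t,x)=(T-t)|x|$. The hypotheses of \cite[Theorem 2.2]{Se} hold, but $v$ is not
a supersolution.
\end{example}

\runin{Proof:}
Impulses are useless, and $X$ is a Brownian motion. We claim that, for
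admissible $b$ and almost every $s>t$, the function $b(s,\cdot)$ is almost
everywhere constant. Then $J\le(T-t)|x|$, with equality for a constant control.
The hypotheses hold with $p=1$, $R=x^2$, $w=e^{2(T-t)}(1+x^2)$ and $\kappa=1/2$;
conditions (E4), (U1), (U2) of \cite{Se} are trivial here. The function
$\varphi=(T-t)x^2/(1+x^2)$ touches $v$ from below at $(t,0)$, and
$\Ham\varphi(t,0)=T-t>0$ for $t<T$.

Suppose that the claim fails. Then there are $a>0$ and a set
$E\subset[t+1/a,T-1/a]$ of positive measure such that, for $s\in E$, the
function $b(s,\cdot)$ takes each value on a subset of $[-a,a]$ of measure at
least $1/a$. Let $h>0$ be small and $s\in E$. The function
$\bar b(\xi)=\E\,b(s+h,\xi+W_h)$ is Lipschitz with constant $h^{-1/2}$. Given
$X_s=\xi$, the probability that $\beta_{s+h}\ne\beta_s$ is
$|b(s,\xi)-\bar b(\xi)|/2$. This is at least $1/4$ on some set
$I_s\subset[-a-1,a+1]$ of measure $\sqrt h$. Indeed, if $\bar b$ has a zero in
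$[-a,a]$, take the interval centred there. Otherwise take points of $[-a,a]$ at
which $b(s,\cdot)$ and $\bar b$ have opposite signs.

Choose a maximal $h$-separated set $s_1<\dots<s_n$ in $E$, so that $n$ is of
order $1/h$. Let $n_h$ count the indices $i$ with $X_{s_i}\in I_{s_i}$ and
$\beta_{s_i+h}\ne\beta_{s_i}$. Gaussian density bounds give, with positive
constants independent of $h$,
\[
\E n_h\ge c\,h^{-1/2},\qquad
\E n_h^2\le Cn\sqrt h+C\sum_{i<j}\frac{\sqrt h}{\sqrt{j-i}}\le\frac{C'}{h}.
\]
By the Paley--Zygmund inequality, $n_h\ge\frac12c\,h^{-1/2}$ with probability at
least $c^2/(4C')$. Letting $h\to0$, we see that $\beta$ switches infinitely
often on a compact interval with positive probability. This is impossible for a
c\`adl\`ag process with two values.\eop

\end{document}
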